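# Wald-Fusion: Sequential Inference from Separately Trained Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned sequential detector typically adds up one score per sample and stops at one of two thresholds. With several sensors, the training data often cover only certain groups of sensors, so the joint likelihood ratio cannot be learned. This paper determines, for every arrangement of training groups, whether the one-score architecture remains optimal under arbitrary unobserved dependence. If the arrangement is hierarchical, which includes separately trained sensors, an explicit score called Wald-Fusion controls both errors and attains both optimal rates. A related test is exactly minimax at all error costs. If the arrangement is acyclic but not hierarchical, one score can be strictly suboptimal, by a factor at most the number of groups. For every cyclic arrangement the loss is unbounded. We also give a multiclass version and a finite-sample guarantee. With $m$ separate sensors, Wald-Fusion can be faster than every linear fusion of log-likelihood ratios by a factor of order $m$.

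## 1 Introduction

Wald's sequential probability ratio test (SPRT) reduces each sample to one number, adds these numbers, and stops when the sum leaves an interval. For known densities, no test with the same error probabilities is faster [1], [2]. Learned sequential detectors keep this architecture and estimate the score from data. In Wald-Kernel, Teng and Ertin [3] minimize Wald's approximate sampling cost subject to two normalization constraints, one for each type of error. They name multimodal fusion and multiclass testing as the next problems.

Fusion raises a difficulty that more data do not remove. A radar and a camera may be trained in different campaigns, or each may be recorded only alongside a reference sensor. The joint law is then unidentified, and adding the separate log-likelihood ratios can violate the error requirements. It is not even clear that a single score is the right thing to learn, since the dependence that most delays one decision may differ from the dependence that most delays the other.

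Two earlier results bear on this question. De Oliveira, Ishii and Lin [4] solved robust decisions from one observation of separately specified sources. Modak *et al.* [5] attained the optimal sequential error exponents between convex classes using *two* accumulated statistics. In this paper we characterize the arrangements of training groups for which one statistic always suffices, and those for which it always comes within a constant factor. For the first kind we construct the score and solve the sequential minimax problem exactly. We never neglect overshoot.

Section 2 sets up the problem, and Section 3 constructs the score. Section 4 gives the minimax test, the classification of training arrangements (Theorem 3) and the finite-sample guarantee. Section 5 discusses earlier work, Section 6 gives examples, and Section 7 concludes. The theorems are proved in the appendices.

## 2 Problem Statement

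A sample $x$ has one coordinate for each of finitely many sensors, each in a standard Borel space. A *design* $\mathcal E$ is a family of $m$ groups of sensors, covering all sensors, with no group contained in another. Training reveals the law $P_{i,e}$ of the subvector $x_e$ under $\mathrm H_i$, for $e\in\mathcal E$ and $i=0,1$. We treat these laws as known, except in Section 4.3. Let $\Pi_i$ be the set of joint laws with these marginals. We call its members *completions*.

**Assumption 1.** Both $\Pi_i$ are nonempty. For each $e$, the laws $P_{0,e}$ and $P_{1,e}$ are mutually absolutely continuous, and $z_e=\log(dP_{1,e}/dP_{0,e})$ is square integrable under both. They differ for at least one $e$.

Under $\mathrm H_i$, the conditional law of each test sample given the past may be any member of $\Pi_i$. The dependence may therefore differ between hypotheses and change adversarially over time. We write $\mathrm P_F,\mathrm P_M,\mathrm N_0,\mathrm N_1$ for the worst-case false alarm probability, miss probability and expected sample sizes. Our lower bounds use only i.i.d. streams, so all results also hold if only those are allowed.

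### 2.1 Wald Tests

Let $d(p\|q)$ be the divergence between Bernoulli laws. For i.i.d. streams with laws $R$ and $Q$, a test with stopping time $N$ and a decision event $A$, Wald's inequality [1] states

$$\mathrm E_R[N]\,\mathrm{KL}(R\|Q)\ge d\big(R(A)\,\|\,Q(A)\big).\tag{1}$$

Put $D_1=\inf\mathrm{KL}(Q_1\|Q_0)$ and $D_0=\inf\mathrm{KL}(Q_0\|Q_1)$, with infima over $Q_i\in\Pi_i$. Every test with $\mathrm P_F\le\alpha$ and $\mathrm P_M\le\beta$, where $\alpha+\beta<1$, satisfies

$$\mathrm N_i\ge\omega_i/D_i,\qquad \omega_0=d(1-\alpha\|\beta),\quad \omega_1=d(1-\beta\|\alpha).\tag{2}$$

A *Wald test* has a real score $f$ and thresholds $a<0<b$. It declares $\mathrm H_1$ once $\sum_n f(X_n)\ge b$, and $\mathrm H_0$ once the sum is at most $a$. With priors $\pi_i$, the worst-case form of the Wald-Kernel program [3] is

$$\min_f\ \frac{\pi_0\omega_0}{\inf_{Q_0}\mathrm E_{Q_0}[-f]}+\frac{\pi_1\omega_1}{\inf_{Q_1}\mathrm E_{Q_1}[f]}\tag{3}$$

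$$\text{s.t.}\quad \mathrm E_{Q_0}e^{f}\le1,\quad \mathrm E_{Q_1}e^{-f}\le1\quad\text{for all completions.}\tag{4}$$

We repeatedly use the Donsker–Varadhan inequality

$$\mathrm E_R\,g\le\mathrm{KL}(R\|Q)+\log\mathrm E_Q\,e^g.\tag{5}$$

### 2.2 Training Designs

**Definition 1.** The *family* of a sensor is the set of groups containing it. A design is *hierarchical* if any two families are nested or disjoint [6]. It is *acyclic* if its groups can be ordered so that each later group meets the union of its predecessors inside a single predecessor [7]. Otherwise it is *cyclic*.

Disjoint groups are hierarchical, as is the reference-sensor design $\{1,2\},\{1,3\},\{1,4\}$. The path $\{1,2\},\{2,3\},\{3,4\}$ is acyclic but not hierarchical. The triangle $\{1,2\},\{2,3\},\{1,3\}$ is cyclic.

In a hierarchical design, the families together with the root $\mathcal E$ form a tree under inclusion. The smallest family of a sensor in $e$ is $\{e\}$, so the leaves are the groups. Listing them depth-first shows that the design is acyclic. For a node $v$, let $A_v=\bigcap_{e\in v}e$.

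## 3 Wald-Fusion Likelihood Ratio

Let the design be hierarchical. Give the hypothesis label $H$ the uniform prior, and put $\sigma(u)=1/(1+e^{-u})$. For $t\in[0,1]$, define from the leaves upward

$$G_e(t,x)=\big(\sigma(z_e(x))-t\big)_+,\qquad G_v=\max_{c\text{ child of }v}\bar G_c,$$

$$\bar G_c(t,x)=\mathrm E\big[G_c(t,X)\mid X_{A_v}=x_{A_v}\big].\tag{6}$$

Each expectation uses a fixed regular conditional distribution and involves only the sensors of one group, so training determines it. All these functions are convex in $t$.

**Algorithm 1: Wald-Fusion score.**

1. For each level $u\in\mathbb R$, put $t=\sigma(u)$ and walk down from the root, always moving to a child that maximizes $\bar G_c(t,x)$. Break ties by the largest right derivative in $t$, then by a fixed order.
2. At the leaf $e$ reached, record the vote $h_u(x)=\mathbf 1\{z_e(x)>u\}$.
3. Return

$$F(x)=\int_{-\infty}^{\infty}\big(h_u(x)-\mathbf 1\{u<0\}\big)\,du.\tag{7}$$

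Clearly $\min_e z_e\le F\le\max_e z_e$. For disjoint groups, the leaf $e(u)$ does not depend on $x$, and

$$F(x)=\sum_e\int_0^{z_e(x)}\mathbf 1\{e(u)=e\}\,du.$$

Each group then contributes only the portion of its log-likelihood ratio lying in the levels where it is the best group.

**Theorem 1.** For a hierarchical design there are mutually absolutely continuous completions $P_0^*,P_1^*$ with the following properties.

(a) $F=\log(dP_1^*/dP_0^*)$ almost surely under either law.

(b) $\mathrm E_{Q_i}\varphi(F)\le\mathrm E_{P_i^*}\varphi(F)$ for every $Q_i\in\Pi_i$ and every convex $\varphi:\mathbb R\to\mathbb R$.

(c) $F$ satisfies (4), and $\mathrm E_{Q_1}F=D_1$ and $\mathrm E_{Q_0}F=-D_0$ for all completions. It solves (3) for all weights.

(d) The Wald test with score $F$, $a=\log\beta$ and $b=\log(1/\alpha)$ has $\mathrm P_F\le\alpha$, $\mathrm P_M\le\beta$ and

$$\mathrm N_0\le\frac{\log(1/\beta)}{D_0}+\frac{3\,\mathrm E_{P_0^*}F^2}{2D_0^2},\qquad \mathrm N_1\le\frac{\log(1/\alpha)}{D_1}+\frac{3\,\mathrm E_{P_1^*}F^2}{2D_1^2}.$$

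Appendix A contains the proof. By (2), this test is within a bounded number of samples of the optimum under both hypotheses, provided $\beta\log\alpha$ and $\alpha\log\beta$ stay bounded.

For $K$ classes, suppose each pair satisfies Assumption 1. Let $F_{ij}=-F_{ji}$ be the fused score for class $i$ against class $j$, with mean $D_{ij}$ under class $i$.

**Corollary 1.** Declare class $i$ once $\sum_nF_{ij}(X_n)\ge\log(K/\alpha)$ for all $j\ne i$. The error probability is at most $\alpha$ under every class, and $\mathrm N_i\sim\log(1/\alpha)/\min_{j\ne i}D_{ij}$ as $\alpha\to0$. No test with these errors has a smaller leading term for any class.

## 4 Optimality and Training Size

### 4.1 An Exactly Minimax Test

Fix error costs $w_0,w_1>0$, and let $R_i=w_i\Pr_i(\text{error})+\mathrm E_iN$. For the simple pair $P_0^*,P_1^*$, the classical Bayes solution [2] gives thresholds $a\le b$ on the posterior log-odds $L$. Started at $L=u$, the resulting SPRT minimizes $R_0+e^uR_1$ over all tests. At a threshold, both adjacent actions are optimal.

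To handle ties, let $\triangleright$ denote either $>$ or $\ge$. The $\triangleright$-version of this SPRT declares $\mathrm H_1$ when $L\triangleright b$, and $\mathrm H_0$ when $L\triangleright a$ fails. Let $r_i^\triangleright(u)$ be its risks from the starting point $u$. Appendix B shows that $r_0^>(u)=\nu((-\infty,u))$ for a finite measure $\nu$ on $[a,b]$.

Write $h_u^>=h_u$. Define $h_u^\ge$ as in Algorithm 1, but break ties by the smallest left derivative and vote $\mathbf 1\{z_e\ge u\}$.

**Algorithm 2: Minimax test.** Start in the state $(L,\triangleright)=(\log(\pi_1/\pi_0),>)$ and repeat:

1. If $L\triangleright b$, declare $\mathrm H_1$. If $L\triangleright a$ fails, declare $\mathrm H_0$.
2. Otherwise observe $x$ and compute $\rho=\int h^\triangleright_{s-L}(x)\,\nu(ds)$.
3. Replace $L$ by the smallest $L'\in[a,b]$ with $\nu([a,L'])\ge\rho$.
4. Replace $\triangleright$ by $\ge$ with probability $\big(\rho-\nu([a,L'))\big)/\nu(\{L'\})$, and by $>$ otherwise. Here $0/0=0$.

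**Theorem 2.** For a hierarchical design, Algorithm 2 has $R_i\le r_i^>(\log(\pi_1/\pi_0))$ on every stream allowed under $\mathrm H_i$. It therefore minimizes the worst-case value of $\pi_0R_0+\pi_1R_1$ over all sequential tests. The minimax value equals the Bayes risk of the SPRT for $P_0^*$ against $P_1^*$.

The proof is in Appendix B.

### 4.2 Designs for Which One Score Suffices

Let $\mathrm C^*(\alpha)$ be the infimum of $\mathrm N_0+\mathrm N_1$ over all tests with $\mathrm P_F,\mathrm P_M\le\alpha$. Let $\mathrm C^W(\alpha)$ be the same infimum over Wald tests. Their scores and thresholds may depend on $\alpha$, and (4) is not imposed. The *price of one score* is

$$\kappa(\mathcal E)=\sup\ \limsup_{\alpha\to0}\frac{\mathrm C^W(\alpha)}{\mathrm C^*(\alpha)},$$

where the supremum runs over all sensor spaces and group laws satisfying Assumption 1.

**Theorem 3.** Let $\mathcal E$ be a design with $m$ groups.

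(i) If $\mathcal E$ is hierarchical, then $\kappa(\mathcal E)=1$.

(ii) If $\mathcal E$ is acyclic but not hierarchical, then $1<\kappa(\mathcal E)\le m$.

(iii) If $\mathcal E$ is cyclic, then $\kappa(\mathcal E)=\infty$.

The lower bounds already hold on finite alphabets.

The proof is in Appendix C. Part (iii) applies to three sensors trained in pairs. It limits every method that learns one score and accumulates it between fixed thresholds, whatever its loss function or training size.

### 4.3 Finite Training Sets

Consider $m$ separate sensors with real outputs $x_s$, such as previously trained Wald-Kernel scores. Suppose the unknown $z_s$ is nondecreasing in $x_s$ and $|z_s|\le B$. Let $\hat P_i$ denote empirical averages over $M$ fresh i.i.d. samples per sensor and class. No paired samples are needed.

Among all rules $\mathbf 1\{x_s>\theta\}$ and $\mathbf 1\{x_s\ge\theta\}$ with $\theta\in[-\infty,\infty]$, let $\hat h_u$ maximize $\hat P_1h-e^u\hat P_0h$. We choose it piecewise constant in $u$ and set

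$$\hat F=-B+\int_{-B}^B\hat h_u\,du.$$

**Theorem 4.** Let $\epsilon,\gamma\in(0,1)$ and

$$M\ge\frac{25\,e^{2B}\log(4m/\gamma)}{\epsilon^2\min(D_0,D_1)^2}.$$

With probability at least $1-\gamma$, the score $f=(1-\epsilon)^{1+B}\hat F$ satisfies (4), and for all completions

$$\mathrm E_{Q_1}f\ge(1-\epsilon)^{2+B}D_1,\qquad \mathrm E_{Q_0}[-f]\ge(1-\epsilon)^{2+B}D_0.$$

The proof is in Appendix D.

## 5 Comparison to Previous Works

### 5.1 Robust Detection Approaches

Huber [8] and Huber and Strassen [9] find a least favorable pair whose likelihood ratio is stochastically extremal. That property fails here even for two binary sensors (Section 6.1). Theorem 1(b) gives a convex ordering in its place. Fauß, Zoubir and Poor [10] characterize minimax sequential tests through a recursive cost equation with state-dependent least favorable laws. Theorem 2 gives a fixed pair and an explicit test. Its device of carrying a promised risk as the state is familiar from dynamic contracting [11].

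For convex classes, optimal one-sided rates are given by infima of divergences [12], [13], and two accumulated statistics attain both rates [5]. Theorem 3 determines when one statistic can do so for classes defined by marginals. It also shows that, for convex classes in general, one statistic cannot come within any constant factor.

### 5.2 Fusion Approaches

The usual safeguards against unknown dependence average the log-likelihood ratios [14] or the ratios themselves [15]. The closest work is [4]. For one observation of separately specified finite sources, its authors show that the Blackwell supremum is least favorable, using the lattice results of [16], [17]. They solve a decision problem by assigning each binary comparison to its best source.

We take that idea from [4]. It is related to the ROC convex hull [18], and summing cost-sensitive votes appears in [19]. We add the recursion for overlapping groups, the score (7) with its two-sided validity, the sequential optimality results and the converse.

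### 5.3 Marginal Problems

Acyclicity characterizes when locally consistent marginals always have a joint extension [20], [7]. The hierarchical condition arises in the complexity of probabilistic database queries [6]. Our cyclic example uses long alternating cycles of the kind known from contingency tables [21].

## 6 Examples

### 6.1 Two Binary Sensors

We use the marginals of the opening example in [4], relabeled. Sensor 1 fires with probability $0.1$ under $\mathrm H_0$ and $0.5$ under $\mathrm H_1$. For sensor 2 the probabilities are $0.5$ and $0.9$. Sensor 1 is best at positive levels and sensor 2 at negative levels, so

$$F=(x_1+x_2-1)\log5,\qquad D_0=D_1=0.4\log5.$$

The leading cost is $3.11\log(1/\alpha)$, against $4.67\log(1/\alpha)$ for either sensor alone.

The laws $P_i^*$ give no mass to $(1,0)$, and no choice of $F(1,0)$ makes them stochastically extremal. Indeed, for independent completions, $Q_1(F\ge\log5)=0.45$ unless $F(1,0)\ge\log5$, while $Q_0(F\le-\log5)=0.45$ unless $F(1,0)\le-\log5$. Both probabilities equal $0.5$ under the least favorable pair.

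### 6.2 Sensors at Different Scales

For small $\epsilon$ and $j=0,\dots,m$, let $\epsilon_j=\epsilon^{j+1}$. Choose $\rho_j\le1/2$ so that $\rho_j\epsilon_j\log\frac{1+\epsilon_j}{1-\epsilon_j}$ has a common value $\delta$. Under $\mathrm H_1$, sensor $s\in\{1,\dots,m\}$ outputs $\pm1$ with probability $\rho_s(1\pm\epsilon_s)/2$, outputs $\pm2$ with probability $\rho_0(1\pm\epsilon_0)/2$, and otherwise outputs $0$. Under $\mathrm H_0$ the signs are reversed. Each sensor is its own group and has divergence $2\delta$.

Taylor's formula for $2t\log\frac t{1-t}$, applied to the least favorable posterior, gives

$$D_1=\int_0^1\Big(G_{\mathcal E}(t)-(\tfrac12-t)_+\Big)\frac{2\,dt}{t(1-t)^2}.$$

The bracket dominates each tent $\frac{\rho_j}2\big(\frac{\epsilon_j}2-|t-\frac12|\big)_+$. Each tent contributes $\delta$, of which a fraction $O(\epsilon)$ lies over the next narrower tent. Hence $D_0=D_1\ge(m+1)(1-O(\epsilon))\delta$.

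Now let $Q_0$ be a completion in which all sensors output the same value $\pm2$ together. Obtain $R$ by changing the bias of that value from $-\epsilon_0$ to $3\epsilon_0$. Then $\mathrm E_Rz_s=2\delta=\mathrm E_{Q_1}z_s$ for every $s$, and $\mathrm{KL}(R\|Q_0)=(4+O(\epsilon))\delta$.

By (5), any affine combination $g$ of the $z_s$ with $\mathrm E_{Q_0}e^g\le1$ has $\mathrm E_{Q_1}g\le(4+O(\epsilon))\delta$. The same holds with the hypotheses exchanged. By Lemma 2 of Appendix C, linear fusion is therefore asymptotically slower than Wald-Fusion by a factor of at least $(1-O(\epsilon))(m+1)/4$, however its weights and thresholds are tuned.

## 7 Conclusion

Accumulating one score is asymptotically optimal for all group laws exactly when the training design is hierarchical. It is within a bounded factor exactly when the design is acyclic. In the hierarchical case, the score and an exactly minimax test are explicit. We have not determined the value of $\kappa$ in the intermediate case, and our finite-sample guarantee covers only separate sensors.

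## Appendix A: Proof of Theorem 1

**Step 1: the votes.** The event that the walk ends at $e$ depends only on $x_e$. Thus $h_u^\triangleright$ is a sum of functions of single groups, and its mean under $\mathrm H_i$ is the same for every completion.

Fix $t=\sigma(u)$, and let $h^v$ be the vote of the walk started at $v$. For any pair of completions,

$$\mathrm E[(H-t)h^v\mid X_{A_v}]=G_v(t),\qquad \mathrm E[h^v\mid X_{A_v}]=-\partial_+G_v(t).\tag{8}$$

This is immediate at a leaf. At an inner node, the chosen child is determined by $X_{A_v}$, so (8) follows by induction from the tower property. For the second identity we use that the right derivative of a maximum is the largest right derivative among the maximizers. The same argument applies to $h_u^\ge$ with left derivatives.

**Step 2: the least favorable pair.** Let $U_v=\bigcup_{e\in v}e$. We construct by induction a law of $(H,X_{U_v})$ with the prescribed marginals for all $e\in v$, whose posterior $\xi_v=\Pr(H=1\mid X_{U_v})$ satisfies

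$$\mathrm E[(\xi_v-t)_+\mid X_{A_v}]=G_v(t)\quad\text{for all }t\in[0,1].\tag{9}$$

At a leaf, take the given law. At an inner node put $Y=X_{A_v}$. The sets $U_c\setminus A_v$ for distinct children are disjoint, since a family meeting two children contains $v$.

By induction, $\bar G_c(t)=\mathrm E[(\xi_c-t)_+\mid Y]$. These functions are convex, nonincreasing and 1-Lipschitz. They equal $\Pr(H=1\mid Y)$ at $0$ and vanish at $1$. Their maximum $G_v$ has the same properties, so $G_v(t)=\int(w-t)_+\,\mu_Y(dw)$ for the law $\mu_Y$ on $[0,1]$ with tail $-\partial_+G_v$. This law dominates each conditional law of $\xi_c$ in convex order.

The measurable form of Strassen's theorem [22, Theorem 1.3] states that probability kernels ordered pointwise in convex order admit a measurable martingale coupling. For each child, we can therefore adjoin to $X_{U_c}$ a variable $W$ with law $\mu_Y$ given $Y$ and with $\mathrm E[W\mid X_{U_c}]=\xi_c$.

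The law of $(Y,W)$ is the same for every child. Make the children conditionally independent given $(Y,W)$, and then draw $H$ as Bernoulli$(W)$. Since $\Pr(H=1\mid X_{U_c})=\xi_c$, each $(H,X_{U_c})$ retains its law. Moreover, $\xi_c=\mathrm E[\xi_v\mid X_{U_c}]$ and $\xi_v=\mathrm E[W\mid X_{U_v}]$. Jensen's inequality gives

$$\bar G_c(t)\le\mathrm E[(\xi_v-t)_+\mid Y]\le G_v(t)$$

for every child, which proves (9).

At the root, let $P_i^*$ be the law of $X$ given $H=i$, and let $\xi$ be the posterior. By (8) and (9),

$$\mathrm E[(\xi-t)h_u]=\mathrm E(\xi-t)_+,\qquad \mathrm Eh_u=\Pr(\xi>t).$$

Hence $h_u=\mathbf 1\{\xi>t\}$ almost surely, and likewise $h^\ge_u=\mathbf 1\{\xi\ge t\}$. The votes equal $1$ below $\min_ez_e$ and $0$ above $\max_ez_e$, so $0<\xi<1$ almost surely. Fubini's theorem now gives $F=\log\frac\xi{1-\xi}$, proving (a). Together with Step 1, we obtain

$$\mathrm E_{Q_i}h_u^\triangleright=P_i^*(F\triangleright u)\quad\text{for all }u\text{ and }Q_i\in\Pi_i.\tag{10}$$

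**Step 3: convex order.** Let $\varphi'$ be the right derivative of $\varphi$. Fix $x$. The function $h_u-\mathbf 1\{u<F\}$ integrates to zero, and its product with $\varphi'(u)-\varphi'(F)$ is nonnegative. Therefore

$$\varphi(F)\le\varphi(0)+\int\varphi'(u)\big(h_u-\mathbf 1\{u<0\}\big)\,du.\tag{11}$$

By (10), the mean of the right side under $Q_i$ is $\mathrm E_{P_i^*}\varphi(F)$. For affine $\varphi$, the exchange of integrals is justified by the integrability of the $z_e$. For general $\varphi$, subtracting the tangent at zero makes the integrand nonnegative. This proves (b).

Taking $\varphi(y)=e^{\pm y}$ gives (4). Taking $\varphi(y)=\pm y$ gives $\mathrm E_{Q_1}F=\mathrm{KL}(P_1^*\|P_0^*)$. By (5), this is at most $\mathrm{KL}(Q_1\|Q_0)$ for every pair, so it equals $D_1$. Again by (5), every feasible $f$ has $\mathrm E_{P_1^*}f\le D_1$. The other hypothesis is symmetric, which proves (c).

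**Step 4: stopping time.** We need a version of Lorden's overshoot bound [23] for dependent increments.

**Lemma 1.** Let $f_1,f_2,\dots$ be adapted and integrable. Suppose that, conditionally on the past, $\mathrm Ef_n\ge\mu>0$ and $\mathrm E(f_n-y)_+\le\mathrm E(Y-y)_+$ for all $y\ge0$, where $Y$ is a fixed square-integrable variable. The first time $N$ at which $S_n=f_1+\dots+f_n\ge b>0$ satisfies

$$\mathrm EN\le b/\mu+3\,\mathrm EY^2/(2\mu^2).$$

*Proof.* Put $c=\mathrm EY^2/(2\mu)$. Since $(Y-c)_+\le Y^2/(4c)$, the increments $\min(f_n,c)$ have conditional mean at least $\mu/2$. From the first time that $b-S_n\le y$ until $N$, their partial sums are at most $y+c$. By optional stopping, the expected number of $n<N$ with $b-S_n\le y$ is at most $2(y+c)/\mu$. In particular $\mathrm EN<\infty$, and

$$\mathrm E(S_N-b-c)_+\le\mathrm E\sum_{n<N}\int_{b-S_n}^\infty\Pr(Y>y+c)\,dy\le\int_0^\infty\frac{2(y+c)}\mu\Pr(Y>y+c)\,dy\le\frac{\mathrm EY^2}\mu.$$

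Finally, $\mu\,\mathrm E(N\wedge n)\le\mathrm ES_{N\wedge n}\le\mathrm ES_N\le b+c+\mathrm EY^2/\mu$. ∎

By (4), the exponential of the accumulated score is a supermartingale under $\mathrm H_0$, and its reciprocal is one under $\mathrm H_1$. Ville's inequality gives the error bounds in (d). Part (b) and Lemma 1 give the bounds on $\mathrm N_i$. ∎

**Proof of Corollary 1.** Ville's inequality and a union bound control the errors. Put $b=\log(K/\alpha)$. Under class $i$, part (b) gives, for $0<\theta\le1$,

$$\Pr(N>n)\le\sum_{j\ne i}e^{\theta b}\big(\mathrm E^*e^{-\theta F_{ij}}\big)^n,$$

where $\mathrm E^*$ uses the least favorable class-$i$ law for that pair. As $\theta\downarrow0$, $-\theta^{-1}\log\mathrm E^*e^{-\theta F_{ij}}\to D_{ij}$. For any $\epsilon>0$ and a small fixed $\theta$, the sum of these bounds over $n\ge(1+\epsilon)b/\min_jD_{ij}$ is thus bounded in $b$. The matching lower bound follows from (1). ∎

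## Appendix B: Proof of Theorem 2

Write $r_i=r_i^>$. Each SPRT under consideration stops by the time $|\sum_nF(X_n)|$ exceeds $b-a$, and this time has finite mean. On a fixed path, only finitely many threshold comparisons occur. Dominated convergence therefore shows that $r_i$ is left continuous and that $r_i^\ge(u)=r_i(u+)$.

For $u<u'$, optimality at the two starting points gives

$$e^u\big(r_1(u)-r_1(u')\big)\le r_0(u')-r_0(u)\le e^{u'}\big(r_1(u)-r_1(u')\big).$$

So $r_1$ is nonincreasing and $r_0$ is nondecreasing. The pair $(r_0,r_1)$ equals $(0,w_1)$ below $a$ and $(w_0,0)$ above $b$. This defines $\nu$, and summing the inequalities over fine partitions yields

$$r_0^\triangleright(u)=\int\mathbf 1\{u\triangleright s\}\,\nu(ds),\qquad r_1^\triangleright(u)=\int\big(1-\mathbf 1\{u\triangleright s\}\big)e^{-s}\,\nu(ds).\tag{12}$$

Consider a step from a continuing state $(L,\triangleright)$ to $(L',\triangleright')$. Given the sample $x$, put $h(s)=h^\triangleright_{s-L}(x)$ and $g(s)=\Pr(L'\triangleright's\mid x)$. By construction $\int g\,d\nu=\int h\,d\nu$, with $g=1$ below $L'$ and $g=0$ above it. Thus $(g(s)-h(s))(e^{-s}-e^{-L'})\ge0$, and (12) gives

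$$\mathrm E[r_0^{\triangleright'}(L')\mid x]=\int h\,d\nu,\qquad \mathrm E[r_1^{\triangleright'}(L')\mid x]\le\int(1-h(s))e^{-s}\,\nu(ds).$$

Average over $x\sim Q_i$, using (10) and (12):

$$\mathrm E_{Q_i}r_i^{\triangleright'}(L')\le\mathrm E_{P_i^*}r_i^\triangleright(L+F)=r_i^\triangleright(L)-1.$$

The equality is the first-step equation of the SPRT.

Under $\mathrm H_i$, the elapsed time plus $r_i^\triangleright(L)$ is therefore a nonnegative supermartingale until the test stops. In particular $\mathrm E_iN<\infty$. At a stopping state, $r_i^\triangleright(L)$ equals the terminal loss, so Fatou's lemma gives the bound on $R_i$. No test has smaller Bayes risk than the SPRT on the i.i.d. streams $P_0^*,P_1^*$, which proves minimaxity. ∎

## Appendix C: Proof of Theorem 3

### C.1 Upper Bounds

Part (i) follows from Theorem 1(d) and (2).

For an acyclic design, generate the groups in order, each conditionally on its overlap with its predecessors. This produces completions $Q_0,Q_1$, and the chain rule gives

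$$D_1\le\mathrm{KL}(Q_1\|Q_0)\le\sum_e\mathrm{KL}(P_{1,e}\|P_{0,e}).$$

The same holds for $D_0$. The score $\frac1m\sum_ez_e$ satisfies (4) by Jensen's inequality, and its drifts have magnitude at least $D_i/m$. Lemma 1 applies with $Y$ distributed as $\pm z_e$ for a uniformly chosen group. Comparing with (2) gives $\kappa\le m$.

### C.2 Limits of Wald Tests

In the remaining examples, all completions live on a finite set $\Omega$, and each $\Pi_i$ contains a law with support $\Omega$. In this setting

$$\mathrm C^*(\alpha)\sim(1/D_0+1/D_1)\log(1/\alpha).\tag{13}$$

This is the two-statistic construction of [5]. Indeed, the minimax theorem gives

$$\sup_g\min_{Q_0,Q_1}\big(\mathrm E_{Q_1}g-\log\mathrm E_{Q_0}e^g\big)=D_1.$$

So for any $\epsilon>0$, some $g_1$ has $\mathrm E_{Q_0}e^{g_1}\le1$ and $\mathrm E_{Q_1}g_1\ge D_1-\epsilon$ for all completions. Choose $g_0$ symmetrically, and declare $\mathrm H_i$ when the sum of $g_i$ is the first to reach $\log(1/\alpha)$. Ville's inequality, Lemma 1 and (2) give (13).

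**Lemma 2.** In this finite setting, suppose Wald tests $(f_n,a_n,b_n)$ have errors at most $\alpha_n\to0$, and $\mathrm N_i/\log(1/\alpha_n)\to t_i<\infty$. Then there are $\tau_0,\tau_1>0$ and a limit point $f$ of rescalings of the $f_n$ such that, for all completions,

$$\mathrm E_{Q_0}e^{\tau_0f}\le1,\quad \mathrm E_{Q_1}e^{-\tau_1f}\le1,\quad t_1\tau_0\,\mathrm E_{Q_1}f\ge1,\quad t_0\tau_1\,\mathrm E_{Q_0}[-f]\ge1.\tag{14}$$

*Proof.* Put $\ell_n=\log(1/\alpha_n)$, and rescale each test so that $\max_\Omega|f_n|=1$. Then $\mathrm N_1\ge(1-\alpha_n)b_n$ and $\mathrm N_0\ge(1-\alpha_n)|a_n|$. Along a subsequence, $f_n\to f\ne0$, $b_n/\ell_n\to\bar b<\infty$ and $|a_n|/\ell_n\to\bar a<\infty$. Wald's identity gives

$$\mathrm E_{Q_1}[N]\,\mathrm E_{Q_1}f_n\ge(1-\alpha_n)b_n-\alpha_n(|a_n|+1).\tag{15}$$

Since $N\ge1$, it follows that $\mathrm E_{Q_1}f\ge0$. Similarly $\mathrm E_{Q_0}f\le0$. Applied to laws of full support, these show that $f$ takes both signs.

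A run of $O(b_n+1)$ copies of a point where $f>0$ causes a false alarm. Hence $\ell_n=O(b_n+1)$ and $\bar b>0$. Likewise $\bar a>0$. Set $\tau_0=1/\bar b$ and $\tau_1=1/\bar a$. Dividing (15) and its counterpart by $\ell_n$ gives the last two inequalities in (14).

Suppose that $\mathrm E_{Q_0}e^{\tau_0f}>1$. Since $\mathrm E_{Q_0}f<0$, some $\theta\in(0,\tau_0)$ makes $R=e^{\theta f}Q_0$ a probability law. It has $\mu=\mathrm E_Rf>0$ and $\mathrm{KL}(R\|Q_0)=\theta\mu$.

For large $n$ we have $\mathrm E_Re^{-\theta f_n/2}<1$, so under $R$ the test declares $\mathrm H_0$ with probability at most $e^{\theta a_n/2}\to0$. Also $\mathrm E_RN\le(b_n+1)/(\mu-o(1))$. Inequality (1) then gives $\theta\bar b\ge1$, a contradiction. The other constraint is symmetric. ∎

Consequently, if $\limsup\mathrm C^W/\mathrm C^*\le\lambda<\infty$ for an instance, then (14) holds with

$$t_i\ge1/D_i,\qquad t_0+t_1\le\lambda(1/D_0+1/D_1).\tag{16}$$

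### C.3 Non-hierarchical Designs

**The path.** Take bits $y_1,\dots,y_4$ and groups $\{1,2\},\{2,3\},\{3,4\}$. Under both hypotheses, $(y_2,y_3)$ is uniform on the *middle* cell $(1,1)$ and the *side* cells $(1,0)$ and $(0,1)$. Put $p_0=1/4$ and $p_1=3/4$. Under $\mathrm H_i$, the bit $y_1$ is Bernoulli$(p_i)$ when $y_2=1$, and zero otherwise. The bit $y_4$ depends on $y_3$ in the same way.

For $|s|\le1/4$, define a completion $Q_i^s$. On the middle cell, $y_1=y_4$ is Bernoulli$(p_i+s)$. On each side cell, the free bit is Bernoulli$(p_i-s)$. Then

$$\mathrm{KL}(Q_1^{s_1}\|Q_0^{s_0})=\tfrac23\,d(p_1-s_1\|p_0-s_0)+\tfrac13\,d(p_1+s_1\|p_0+s_0).\tag{17}$$

For arbitrary completions, the divergence on the middle cell is at least the average of the divergences of $y_1$ and $y_4$ there. The total is thus at least an average of two values of (17), and $D_1$ is the minimum of (17).

The minimizer is interior. At $s_0=\pm1/4$, the expression is infinite. At $s_1=\pm1/4$, its inward derivative is $-\infty$. By symmetry, $D_0$ is also attained at an interior pair.

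Suppose that $\limsup\mathrm C^W/\mathrm C^*=1$. Then (14) holds with $t_i=1/D_i$. At the minimizer of (17), inequality (5) gives

$$D_1\le\tau_0\mathrm E_{Q_1^{s_1}}f\le D_1+\log\mathrm E_{Q_0^{s_0}}e^{\tau_0f}\le D_1.$$

Equality holds throughout, so $\tau_0f$ is the log-likelihood ratio of this pair on its support. In particular, $f$ has the same values $A_0,A_1$ on both side cells, indexed by the free bit. Let $B_j$ be its value on the middle cell at $y_1=y_4=j$.

The affine functions $s\mapsto\mathrm E_{Q_1^s}f$ and $s\mapsto\mathrm E_{Q_0^s}e^{\tau_0f}$ attain their bounds in (14) at interior points, so they are constant. The minimizer for $D_0$ shows the same for $s\mapsto\mathrm E_{Q_1^s}e^{-\tau_1f}$. Differentiating in $s$ gives

$$\varphi(B_1)-\varphi(B_0)=2\big(\varphi(A_1)-\varphi(A_0)\big)\quad\text{for }\varphi(y)=y,\ e^{\tau_0y},\ e^{-\tau_1y}.$$

By the first equation, we may write $(A_0,A_1)=(A-h,A+h)$ and $(B_0,B_1)=(B-2h,B+2h)$. If $h\ne0$, the other two give

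$$e^{\tau(A-B)}=\cosh(\tau h)>1\quad\text{for both }\tau=\tau_0\text{ and }\tau=-\tau_1,$$

which is impossible. If $h=0$, the likelihood ratio is constant on each cell. The cells have equal mass under both hypotheses, so the two laws coincide, which is also impossible.

**A general design.** A non-hierarchical design has sensors $s,s'$ and groups $e_1,e_2,e_3$ such that, of these two sensors, $e_1$ contains only $s$, $e_2$ contains both, and $e_3$ contains only $s'$.

Let $s$ report $y_2$ and $s'$ report $y_3$. In addition, give each sensor in $e_1$ a bit, drawn uniformly subject to these bits having parity $y_1$. Do the same independently in $e_3$ with parity $y_4$. No other group contains $e_1$ or $e_3$, and a proper subset of such bits is independent noise.

Encoding any path completion thus produces the same group laws. Conversely, decoding any completion of these laws gives a path completion. Hence $D_0$ and $D_1$ are unchanged, and encoded laws of full support put us in the setting of C.2.

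If the cost ratio tended to one, some $f$ would satisfy (14) with $t_i=1/D_i$. By Jensen's inequality, its average over the encoding would satisfy (14) for the path. We have ruled this out, so $\kappa>1$.

### C.4 Cyclic Designs

**The completions.** Join two sensors when some group contains both. By [7], a design is acyclic if and only if this graph has no chordless cycle of length at least four and every clique lies in a group. A cyclic design therefore has a set $W$ of one of two kinds:

- a minimal clique contained in no group, so that $|W|\ge3$ and the groups reveal exactly the proper subsets of $W$;
- a chordless cycle of length at least four, in which the groups reveal exactly the adjacent pairs.

Make all sensors outside $W$ constant. Take a bipartite graph consisting of two disjoint cycles of length $2j$, with $j\ge2$ and edge set $\Gamma$. Two adjacent sensors of $W$ report the left and right endpoints of an edge in $\Gamma$. In the first case, the other $q=|W|-2$ sensors report separate bits. In the second case they report one common bit, and we set $q=1$.

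Let $\Omega=\{0,1\}^q\times\Gamma$, with halves $\Omega_A,\Omega_B$ corresponding to the two cycles. Group laws coming from a law on $\Omega$ force every completion to live on $\Omega$. A signed measure on $\Omega$ has zero group marginals exactly when it changes sign under flipping any one of the $q$ bits and under passing to an adjacent edge. Such measures are spanned by $\chi_A$ and $\chi_B$, each equal to $\pm1$ on its half and zero elsewhere.

Let $k$ be a positive multiple of $2^{q+1}$, so $k\ge4$, and take $j=k^2/2^q$. Each half has $k^2$ plus points and $k^2$ minus points. In each half, mark $k$ minus points and one plus point.

Put $\epsilon=e^{-k-3}$. Define weights $p_0=\epsilon$ on the marked points of $\Omega_A$ and $p_1=\epsilon$ on the marked points of $\Omega_B$. All other weights equal $1$. Both have the same total $T$. Use the group laws of $p_i/T$. Then $\Pi_i$ consists of the nonnegative vectors

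$$(p_i+\theta_i\chi_A+\theta_i'\chi_B)/T.$$

In particular, $|\theta_0|\le\epsilon$. The classes are symmetric under exchanging the halves and the hypotheses.

**The optimal rates are large.** With $\psi(a,b)=a\log(a/b)-a+b\ge0$, we have $T\,\mathrm{KL}(Q_1\|Q_0)=\sum_\Omega\psi(TQ_1,TQ_0)$.

If $\theta_1\le1/2$, each of the $k$ marked minus points of $\Omega_A$ contributes at least $\frac12\big(\log\frac1{4\epsilon}-1\big)\ge k/2$. If $\theta_1>1/2$, each of its $k^2-1$ unmarked plus points contributes at least $\psi(3/2,1+\epsilon)\ge1/10$. Hence

$$D_0=D_1\ge k^2/(11T).\tag{18}$$

**One score is slow.** Let $f$ satisfy (14). By symmetry assume $\tau_0\le\tau_1$. Then $g=\tau_0f$ satisfies both constraints in (4), by Jensen's inequality. Adding them for the laws $p_i/T$ gives

$$\sum_\Omega\big(p_0e^g+p_1e^{-g}\big)\le\sum_\Omega(p_0+p_1).$$

Since $e^g+e^{-g}\ge2+g^2$, it follows that

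$$\sum_{\text{unmarked}}g^2+\sum_{\text{marked}}p_0e^g\le(2k+2)(1+\epsilon)\le3k.$$

In particular, $g\le\log(3k/\epsilon)\le3k$ at marked points.

Take the completion $Q_1=(p_1+\chi_A)/T$. The vector $TQ_1$ is at most $2$ at each of the fewer than $4k^2$ unmarked points. Its total on marked points is $2+(k+1)\epsilon\le3$. By Cauchy–Schwarz,

$$T\,\mathrm E_{Q_1}g\le2\sqrt{4k^2\cdot3k}+9k\le12k^{3/2}.$$

So (14) forces $t_1\ge T/(12k^{3/2})$. With (16) and (18), this gives $\kappa(\mathcal E)\ge\sqrt k/264$. Letting $k\to\infty$ proves (iii). ∎

## Appendix D: Proof of Theorem 4

An empirical distribution function has uniform error above $\delta$ with probability at most $2e^{-2M\delta^2}$ [24]. Put $\delta=\sqrt{\log(4m/\gamma)/(2M)}$. With probability at least $1-\gamma$, we have $|\hat P_ih-P_ih|\le\delta$ for both classes and all threshold rules. We work on this event and set $\Delta=7e^B\delta\le\epsilon\min(D_0,D_1)$.

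Let $c(u)=\max_h(P_1h-e^uP_0h)$, and define $\hat c$ likewise. Then $|c-\hat c|\le(1+e^u)\delta$. Since the $z_s$ are monotone, $h_u$ is almost surely a threshold rule, and by (8) it attains $c(u)$. Also $c(-B)=1-e^{-B}$ and $c(B)=0$.

Both functions are convex in $e^u$. For almost every $u$, therefore,

$$e^u\hat P_0\hat h_u=-\hat c'(u),\qquad \hat P_1\hat h_u=\hat c(u)-\hat c'(u),$$

and the same holds without hats. In particular, $D_1=-B+\int_{-B}^B(c-c')\,du$.

The pointwise inequality (11) also applies to $\hat F$, with votes $1$ below $-B$ and $0$ above $B$. For all completions we obtain

$$\mathrm E_{Q_0}e^{\hat F}\le e^{-B}+\hat c(-B)-\hat c(B)+e^B\delta\le1+\Delta,$$

$$\mathrm E_{Q_1}\hat F\ge-B+\int_{-B}^B(\hat c-\hat c')\,du-2B\delta\ge D_1-(4B+5e^B)\delta\ge D_1-\Delta.$$

Exchanging the hypotheses, with $h\mapsto1-h$ and $u\mapsto-u$, gives $\mathrm E_{Q_1}e^{-\hat F}\le1+\Delta$ and $\mathrm E_{Q_0}\hat F\le-D_0+\Delta$.

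It remains to rescale. The function $g(y)=e^y-1-y$ satisfies $yg'(y)\ge\big(1+\frac1{1+B}\big)g(y)$ for $y\ge-B$. For $y\ge0$, this follows from the power series. For $y=-s$, the stronger bound with $s$ in place of $B$ reduces to $e^s\ge1+s+s^2/2$.

Integrating along $\lambda\mapsto\lambda y$ gives $g(\lambda y)\le\lambda(1-\epsilon)g(y)$ at $\lambda=(1-\epsilon)^{1+B}$. Equivalently,

$$(e^{\lambda y}-1)/\lambda\le\epsilon y+(1-\epsilon)(e^y-1).$$

At $y=\hat F$, the mean of the right side under $Q_0$ is at most $\Delta-\epsilon D_0\le0$. The same argument applies to $-\hat F$ under $Q_1$. Thus $\lambda\hat F$ satisfies (4), and its drifts have magnitude at least $\lambda(1-\epsilon)D_i$. ∎
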